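# A Short Proof that Risk-Sensitive Online Learning Has Constant Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Even-Dar, Kearns, and Wortman [2] that no online algorithm can match the best expert's trade-off between reward and risk. For the *mean-variance* criterion, their proof uses random rewards, martingale concentration, and a description of the optimal policy. We replace it with two fixed sequences of zeros and ones and a single use of the triangle inequality. The argument covers every positive weight on risk, and it applies to randomized algorithms that know the horizon. We also give a short proof of their offline lower bound for the *Sharpe ratio*, and show that the mean-variance bound has an offline version too.

## 1 Introduction

An online algorithm can earn nearly the average reward of the best expert on every bounded sequence. An investor, however, also cares about how much the rewards fluctuate. For rewards with mean $\mu$ and standard deviation $\sigma$, two standard scores are the Sharpe ratio $\mu/\sigma$ [7] and the mean-variance criterion (MV) $\mu-\sigma$, which goes back to Markowitz [5].

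Even-Dar, Kearns, and Wortman [2] showed that both scores force constant regret, already with two experts. The harder half of this result is the bound for MV. They draw one expert's rewards at random, characterize the best policy on perfectly balanced sequences, and pass to nearly balanced ones by applying Azuma's inequality to two martingales. This takes five lemmas besides Azuma's, four of them stated without proof, and yields constant regret at one of two times $n$ and $2n$. The extension to $\mu-\alpha\sigma$ for all $\alpha>0$ is also stated without proof. We know of no simpler proof in the later literature. The lower bound of Vakili et al. [8], for example, concerns a different objective, a sum of per-round mean-variances in a stochastic model.

Our main contribution is a proof of the MV bound, for all $\alpha>0$ and at a prescribed time $T$, that takes a few lines. One expert starts by earning 1 at each step, and the other by earning 0. Then one of them joins the other for good. Either way some expert has no volatility at all. But the algorithm's reward sequences in the two cases differ by a step function, so their standard deviations add up to at least that of the step function.

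Several of the ideas have earlier sources. The view of volatility as a cost of switching is from [2]. Sani et al. [6] use two constant arms with different means to show that a particular bandit algorithm has constant regret. Two-phase adversaries are a familiar tool against non-additive objectives, as in Mannor et al. [4]. In particular, Blum and Shao [1] and Kotłowski et al. [3] use a common prefix with two continuations. What we add is the pair of sequences and the observation that the triangle inequality bounds the sum of the two regrets. Our two offline bounds adapt the three-segment Sharpe sequence of [2], and keep its idea of testing the algorithm at two times.

Section 3 treats the Sharpe ratio. Section 4, which contains the main proof, does not depend on it.

## 2 Preliminaries

At each time $t\in\{1,\dots,T\}$, expert $k\in\{1,2\}$ receives a reward $x_t^k$. An algorithm $A$ chooses a weight $w_t\in[0,1]$ and receives $x_t^A=w_tx_t^1+(1-w_t)x_t^2$. An *online* algorithm chooses $w_t$ from the earlier rewards, the horizon $T$, and possibly some random bits. An *offline* algorithm sees the whole sequence $\boldsymbol x$ in advance.

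For $y\in\mathbb R^t$, let
$$\mu(y)=\frac1t\sum_{s=1}^t y_s,\qquad \sigma(y)=\Big(\frac1t\sum_{s=1}^t\big(y_s-\mu(y)\big)^2\Big)^{1/2},$$
and define
$$\mathit{Sharpe}(y)=\frac{\mu(y)}{\sigma(y)},\qquad MV_\alpha(y)=\mu(y)-\alpha\,\sigma(y).$$
The usual MV is $MV_1$. The score of an expert or algorithm at time $t$ is the score of its first $t$ rewards. The *regret* $\mathit{Reg}^t(A,\boldsymbol x)$ is the best expert's score at time $t$ minus that of $A$. As in [2], $A$ has *constant regret* if there is a $C>0$ such that, for every large $T$, some sequence has $\mathit{Reg}^T(A,\boldsymbol x)>C$.

We use three elementary facts.

1. We have $\sigma(z-y)\le\sigma(y)+\sigma(z)$. This is the Euclidean triangle inequality for the centered vectors.
2. A vector with a fraction $p$ of its entries equal to $a$, and the rest equal to $b$, has $\sigma=|a-b|\sqrt{p(1-p)}$.
3. If the two halves of a vector have means $a$ and $b$, then $\sigma\ge|a-b|/2$. Indeed, both means are at distance $|a-b|/2$ from the overall mean, and Jensen's inequality applies to each half.

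The proofs use only that $x_t^A$ lies between the experts' rewards and, for online algorithms, that it does not depend on later rewards. They therefore cover geometric returns as well, even if the algorithm's reward is taken to be the exact log return $\log(w_te^{x_t^1}+(1-w_t)e^{x_t^2})$. They extend to any number $K\ge2$ of experts by duplicating an expert. Finally, multiplying all rewards by $c>0$ multiplies $MV_\alpha$ by $c$ and preserves the Sharpe ratio, so our sequences can be scaled into any range $[-M,M]$.

## 3 A Lower Bound for the Sharpe Ratio

We begin with a strengthening of Theorem 1 of [2], in which the competitive ratio tends to zero.

**Theorem 1.** *Let $T\ge30$ and $n=\lfloor T/2\rfloor$. There is a sequence of length $T$, with rewards in $[1,6]$, on which every algorithm, even an offline one, satisfies the following at one of the times $n$ and $2n$. Its Sharpe ratio is at most $2/\sqrt{2n}<0.37$ times that of the best expert, and its regret is at least $\sqrt{2n}-2>3$.*

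The sequence fixes the algorithm's first reward at a low value and its late rewards at a high value. Whatever it earns in between is far from one of the two.

**Proof:** Let $\epsilon=1/\sqrt{2n}$, and take the following rewards.

| | $t=1$ | $2\le t\le n$ | $t>n$ |
|---|---|---|---|
| Expert 1 | $1$ | $6$ | $6$ |
| Expert 2 | $1$ | $1+\epsilon$ | $6$ |

Both experts and the algorithm have a second reward larger than their first, so all the Sharpe ratios below are finite. By Fact 2, a vector $(1,b,\dots,b)$ of length $t$ with $b>1$ has $\sigma\le(b-1)/\sqrt t$. At time $n$, expert 2 has mean at least 1, and hence Sharpe ratio at least $\sqrt n/\epsilon$. At time $2n$, expert 1 has mean at least 5, and hence Sharpe ratio at least $\sqrt{2n}=1/\epsilon$.

Let $m$ be the algorithm's mean at time $n$. If $m\ge2$, its first reward is at distance $m-1\ge m/2$ from this mean. Its standard deviation at time $n$ is then at least $m/(2\sqrt n)$, so its Sharpe ratio is at most $2\sqrt n$.

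If $m<2$, then at time $2n$ its mean is $(m+6)/2<4$. By Fact 3 its standard deviation is at least $(6-m)/2>2$, so its Sharpe ratio is less than 2.

In both cases the ratio to the best expert is at most $2\epsilon$, and the regret is at least $1/\epsilon-2$. □

Against a deterministic online algorithm, the regret can be placed at time $T$ itself. After time $n$, give both experts a constant reward $b\in\{1+\epsilon,6\}$ chosen so that $|b-m|\ge2$. One expert then has rewards $(1,b,\dots,b)$, with mean at least $b-1$ and Sharpe ratio at least $\sqrt T$. The algorithm's mean is at most 6. Its standard deviation is at least its mean absolute deviation, which is at least $n|b-m|/T\ge6/7$. Its regret is therefore at least $\sqrt T-7$.

## 4 A Lower Bound for MV

We now prove the main theorem, which contains Theorems 2 and 3 of [2].¹

**Theorem 2.** *Let $\alpha>0$, $\beta=\min\{\alpha,1\}$, and $T\ge5/\beta^2$. There are two sequences of length $T$, with rewards in $\{0,1\}$, such that every online algorithm has $MV_\alpha$ regret at least $\alpha\beta/10$ at time $T$ on one of them. For randomized algorithms the same holds for the expected regret. In particular, for the usual MV the regret is at least $1/10$ for every $T\ge5$.*

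The two sequences agree on an initial fraction $p$ of the time steps. Summed over both, the algorithm's mean can exceed that of the constant expert by at most $p$, while its standard deviation is at least of order $\sqrt p$. For small $p$ the second effect wins.

**Proof:** Let $n=\lfloor\beta^2T/5\rfloor\ge1$ and $p=n/T$, so that $\beta^2/10\le p\le\beta^2/5$. For $b\in\{0,1\}$, define $\boldsymbol x_b$ as follows.

| | $t\le n$ | $t>n$ |
|---|---|---|
| Expert 1 | $1$ | $b$ |
| Expert 2 | $0$ | $b$ |

On $\boldsymbol x_b$ one expert earns $b$ at every step, and so has score $b$.

Fix the random bits of $A$, if any, and let $y$ and $z$ be its reward vectors on $\boldsymbol x_0$ and $\boldsymbol x_1$. Then $\mu(y)\le p$ and $\mu(z)\le1$. Since $A$ is online, $z-y$ consists of $n$ zeros followed by $T-n$ ones. By Facts 1 and 2,
$$
\begin{aligned}
\mathit{Reg}^T(A,\boldsymbol x_0)+\mathit{Reg}^T(A,\boldsymbol x_1)
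&\ge\big(0-\mu(y)+\alpha\sigma(y)\big)+\big(1-\mu(z)+\alpha\sigma(z)\big)\\
&\ge\alpha\,\sigma(z-y)-p\\
&=\alpha\sqrt{p(1-p)}-p .
\end{aligned}
$$
The last expression is concave in $p$. Since $\beta\le1$ and $\beta\le\alpha$, it is at least $(\frac3{10}-\frac1{10})\alpha\beta$ at $p=\beta^2/10$, and at least $(\frac25-\frac15)\alpha\beta$ at $p=\beta^2/5$. So the two regrets sum to at least $\alpha\beta/5$, as do their expectations over the random bits. The larger of the two is at least $\alpha\beta/10$. □

This completes the proof of the lower bounds of [2]. We close with an extension. An offline bound is given in [2] only for the Sharpe ratio, but one more segment gives such a bound for MV.

**Theorem 3.** *Let $\alpha$, $\beta$, and $T$ be as in Theorem 2. There is a sequence of length $2T$, with rewards in $\{0,1\}$, on which every algorithm, even an offline one, has $MV_\alpha$ regret at least $\beta^2/(10(\alpha+3))$ at time $T$ or at time $2T$.*

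**Proof:** Let $\boldsymbol x$ be $\boldsymbol x_0$ followed by $T$ steps on which both experts earn 1. Let $m\ge0$ and $s$ be the algorithm's mean and standard deviation at time $T$.

At most a fraction $p$ of its first $T$ rewards are nonzero, so the Cauchy–Schwarz inequality gives $m^2\le p(s^2+m^2)$. Thus $s\ge m\sqrt{(1-p)/p}\ge2m/\beta$. Expert 2 has score 0 at time $T$, so
$$\mathit{Reg}^T(A,\boldsymbol x)\ge\alpha s-m\ge m.$$

At time $2T$, expert 1 has mean $(1+p)/2$ and, by Fact 2, standard deviation at most $1/2$. The algorithm has mean $(1+m)/2$ and, by Fact 3, standard deviation at least $(1-m)/2$. Hence
$$2\,\mathit{Reg}^{2T}(A,\boldsymbol x)\ge p-(1+\alpha)m.$$

Together these give $(1+\alpha)\mathit{Reg}^T(A,\boldsymbol x)+2\,\mathit{Reg}^{2T}(A,\boldsymbol x)\ge p\ge\beta^2/10$, and the claim follows. □

¹ Theorem 3 of [2] is printed with "nonnegative" $\alpha$, but the text introducing it requires $\alpha>0$. The restriction is necessary, since $\alpha=0$ is the ordinary experts problem, which has no-regret algorithms.
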